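# Random Walks Without Replacement: A Finite-Population Correction on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhang and Das proposed that a random walk on a social network should choose neighbors without replacement. Their analysis is asymptotic, and their walk is biased at finite lengths. We study a corrected walk that circulates at each node and saves one arc of a random spanning forest for last. We compare it with simple random walk (SRW) in three ways.

First, on every connected graph and for every attribute, a sum estimated from $j$ of its $D$ path blocks is exactly unbiased. Its variance is at most $(D-j)/(D-1)$ times that of SRW, and the further gain is an explicit sum of squares.

Second, at every fixed sample size $n$, the stationary version has mean absolute error at most $O(\sqrt{R\log 2R})$ times the largest standard deviation of SRW's first $n$ partial sums, divided by $n$. Here $R\ge1$ bounds the effective resistances. For attributes of directed edges, the factor $\sqrt R$ is necessary.

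Third, suppose that degrees and $R$ are bounded and that the spectrum satisfies a uniform integrability condition. Then the sample mean of a bounded node attribute over $1\ll n\ll|E|$ steps has asymptotically the same law as under SRW.

All comparisons count sampling steps and exclude the cost of drawing the forest.

## 1 Introduction

### 1.1 Motivation

Drawing $j$ of $D$ items without replacement leaves the sample mean unbiased and multiplies its variance by $(D-j)/(D-1)$. This *finite-population correction* holds for every population and every sample size; see Hoeffding [12] for stronger comparisons.

An analyst of an online social network cannot draw items directly and has to walk from neighbor to neighbor. Zhou, Zhang and Das [22] asked whether such a walk also benefits from sampling without replacement, on every topology. They also hoped to shorten the burn-in, the period during which the walk still reflects its starting point.

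### 1.2 Existing Techniques and Their Problems

The Circulated Neighbors Random Walk (CNRW) of [22] keeps an urn of next steps for each incoming edge and draws from it without replacement. Its guarantees, like those of later history-aware walks [9, 10, 14], concern a fixed graph and a walk whose length tends to infinity.

At finite lengths the analogy with survey sampling fails. On the path $s$–$a$–$b$, SRW returns to $s$ after 4 steps on average, which is an unbiased count of the directed edges. The first return of CNRW takes 2, 4 or 6 steps, with probabilities $\frac12,\frac14,\frac14$, and so has mean 3.5. With one urn per node the mean is 3.

Even once the bias is removed, a variance comparison is not automatic. A draw at one node determines which urns are used later, so the urns cannot be analyzed separately.

### 1.3 Our Idea: Reserve the Last Exit

We keep one urn per node and reserve one arc in each urn to be used last. The reserved arcs form a uniform spanning forest. This is the known method for generating a uniform Euler circuit [5, 15]. Our contribution is its analysis as a sampler.

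The main tool is an identity that splits the Green function of SRW into two parts. One is the corresponding quantity for the circulated walk. The other is a positive semidefinite matrix indexed by cycles, and it is exactly the variance that circulation removes within a block.

For fixed sample sizes, we cut an Euler circuit at a sparse set of arcs, prove concentration for the cut system, and bound the cost of rejoining it.

### 1.4 Summary of Contributions

- **Path blocks.** We prove an exact variance formula for every connected graph, every attribute and every number of blocks (Theorem 1). The corrected walk is never worse than SRW.
- **Fixed sample sizes.** From a stationary start, we bound the error after any number of steps by that of SRW, up to a factor depending only on effective resistance and the confidence level (Theorem 2). No assumption on degrees or mixing is needed.
- **Burn-in.** Under bounded degrees, bounded resistances and the spectral condition (T) of Section 4.3, long but sublinear runs have the same limiting error distribution as SRW (Theorem 3).

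### 1.5 Paper Organization

Section 2 gives preliminaries. Section 3 treats path blocks, and Section 4 treats fixed sample sizes and burn-in. Section 5 discusses sharpness and cost, Section 6 reviews related work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Access Model

Let $G=(V,E)$ be a finite connected simple graph with at least one edge. A query at $v$ returns its $k_v$ neighbors and its attributes.

Each edge gives two *arcs*. Let $A$ be the set of arcs, let $m=|A|$, and write $e^-$ and $e^+$ for the tail and head of $e$. An *attribute* is a function $f:A\to\mathbb R$. For a sequence $B$ of arcs, $f(B)$ is the sum of $f$ along $B$. We put $\|f\|^2=\sum_e f(e)^2$.

Let $R$ be the maximum of 1 and all effective resistances between two nodes.

### 2.2 Random Walk and Path Blocks

SRW has transition matrix $P$, eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$, and stationary law $\pi_v=k_v/m$. On arcs it has the doubly stochastic matrix $Q(e,e')=\mathbf 1[e^+=e'^-]/k_{e^+}$.

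**Definition 1 [Transition system].** A transition system is a permutation $\sigma$ of $A$ with $\sigma(e)^-=e^+$ for all $e$. Let $\Omega$ be the set of these, so $|\Omega|=\prod_v k_v!$. For a nonempty set $M$ of *marked* arcs, $\Omega(M)$ consists of the systems in which every cycle meets $M$. A system with a single cycle is an *Euler circuit*.

**Definition 2 [Path blocks].** For $\sigma\in\Omega(M)$ and $a\in M$, the block $B_a$ is the sequence $\sigma(a),\sigma^2(a),\dots$, up to and including the next marked arc. These blocks partition $A$. An *SRW block* is an SRW started at $a^+$, for a uniform $a\in M$, and stopped after it traverses a marked arc.

For example, if $M$ consists of the arcs entering a set of seed users, the blocks are the excursions between visits to the seeds, as in [4].

**Definition 3 [Forest].** An $M$-forest chooses an outgoing arc $\rho_v$ at every node, so that following these arcs from any node eventually traverses a marked arc.

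### 2.3 Known Results

Write $\tau(G)$ for the number of spanning trees and $\mathrm{ec}(G)$ for the number of Euler circuits.

**(F1) BEST bijection [5].** Fix an ordering of $M$. List the blocks of $\sigma\in\Omega(M)$ in that order, and record the order in which each node uses its outgoing arcs. This is a bijection onto the families of orders whose last arcs form an $M$-forest. (Route all marked arcs through one new node and apply the usual statement.) In particular, $\mathrm{ec}(G)=\tau(G)\prod_v(k_v-1)!$.

**(F2) Matrix-tree theorems; see [18].** For arc weights $\omega$, the sum of $\prod_v\omega(\rho_v)$ over $M$-forests is $\det L_\omega$. Here $L_\omega(v,v)=\sum_{e^-=v}\omega(e)$, each unmarked arc gives the entry $L_\omega(e^-,e^+)=-\omega(e)$, and all other entries vanish. Also,
$$\tau(G)=\frac{\prod_vk_v}{m}\prod_{i\ge2}(1-\lambda_i).$$
Identifying two nodes multiplies $\tau$ by their effective resistance and increases no resistance.

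It follows that at most $\tau(G)R^{i-1}$ forests use a given set of $i$ marked arcs and no others. Summing over these sets gives
$$|\Omega(M)|\le(1+R)^{|M|}\,\mathrm{ec}(G).\tag{1}$$

**(F3) Wired spanning forests.** Let $(G_\infty,o)$ be a transient local (Benjamini–Schramm) limit of finite graphs of bounded degree. Its wired uniform spanning forest has expected degree 2 at $o$, and all its trees are one-ended [1, Proposition 7.1 and Theorem 7.2]. Consequently, if $o$ is wired to infinity as an additional root, the tree of $o$ is almost surely finite [17, Proposition 3.1].

## 3 FCRW: Forest-Circulated Random Walk

### 3.1 Main Idea and Justification

Let $D=|M|$. FCRW draws a uniform $M$-forest $\rho$ and an independent uniform ordering $a_1,\dots,a_D$ of $M$. Its $i$-th block starts at $a_i^+$ and ends when it traverses a marked arc. At a node $v$ it takes a uniform outgoing arc not used by any block so far, except that $\rho_v$ is taken only when no other arc remains.

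By (F1), the blocks are those of a uniform $\sigma\in\Omega(M)$, and $\sigma$ is independent of the ordering.

To estimate $F=\sum_ef(e)$ from $j$ blocks, we use
$$\hat F_j=\frac Dj\sum_{i=1}^jf(B_{a_i}).$$
Let $\hat F_j^{\rm SRW}$ be the same expression for $j$ independent SRW blocks. Taking $f(e)=h(e^-)/k_{e^-}$ estimates $\sum_vh(v)$, so this covers SUM and COUNT aggregates over users.

### 3.2 Theoretical Analysis

For a cycle $\gamma$ of distinct unmarked arcs, define
$$w(\gamma)=\frac{\#\{\sigma\in\Omega:\ \gamma\text{ is the only cycle of }\sigma\text{ that misses }M\}}{|\Omega(M)|}.$$

**Theorem 1.** *For every $G$, every $M$ with $D\ge2$, every attribute $f$ and every $1\le j\le D$, both estimators are unbiased and use $jm/D$ steps in expectation. Moreover,*
$$\operatorname{Var}\hat F_j=\frac{D-j}{D-1}\left(\operatorname{Var}\hat F_j^{\rm SRW}-\frac{2D}{j}\sum_\gamma w(\gamma)f(\gamma)^2\right).$$

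The proof rests on the next lemma. Write $\Lambda_x$ for the diagonal matrix of a function $x$. Write $e\preceq e'$ if the two arcs lie in one block and $e$ does not come after $e'$.

**Lemma 1.** *(a) For every $x:A\to\mathbb R$,*
$$\sum_{\sigma\in\Omega}\ \prod_{\gamma\text{ cycle of }\sigma}\Big(1-\prod_{e\in\gamma}x_e\Big)=|\Omega|\det(I-\Lambda_xQ).$$
*(b) Let $x=\mathbf 1_{A\setminus M}$ and $\mathcal G=(I-\Lambda_xQ)^{-1}$. For uniform $\sigma\in\Omega(M)$,*
$$\mathcal G(e,e')=\Pr(e\preceq e')+\sum_{\gamma\ni e,e'}w(\gamma).$$

*Proof.* Let $\Pi$ be the permutation matrix of a uniform $\sigma\in\Omega$. Group its rows by head and its columns by tail. Then $\Pi$ is block diagonal, with independent uniform permutation matrices as blocks. The matrix $Q$ has the same shape, with constant blocks $1/k_v$.

Within one block, an entry of $\Pi$ has mean $1/k_v$. A minor of size at least two has mean zero, because exchanging two rows preserves its law and changes its sign. These means equal the corresponding minors of $Q$. A general minor either vanishes for both matrices or factors over the blocks. Hence every minor of $\Pi$ has the corresponding minor of $Q$ as its mean.

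By multilinear expansion, the same holds for the minors of $I-\Lambda_x\Pi$ and $I-\Lambda_xQ$. The full determinant gives (a).

For (b), consider the adjugate of $I-\Lambda_x\Pi$ in three cases.

- If every cycle meets $M$, then $\Lambda_x\Pi$ is nilpotent. The determinant is 1 and the adjugate has entries $\mathbf 1[e\preceq e']$.
- If exactly one cycle $\gamma$ misses $M$, the adjugate has entries $\mathbf 1[e,e'\in\gamma]$. Indeed, a cyclic permutation matrix $\Pi_\gamma$ satisfies $\operatorname{adj}(I-s\Pi_\gamma)=\sum_{t<|\gamma|}s^t\Pi_\gamma^t$.
- If two or more cycles miss $M$, the corank is at least two and the adjugate is zero.

Take expectations, and divide by $\det(I-\Lambda_xQ)=|\Omega(M)|/|\Omega|$. ∎

*Proof of Theorem 1.* **Step 1: one SRW block.** Since $Q$ is doubly stochastic, $\mathbf 1^\top(I-\Lambda_xQ)=\mathbf 1_M^\top Q$. Thus $\mathbf 1_M^\top Q\mathcal G=\mathbf 1^\top$, and an SRW block $B$ traverses each arc $1/D$ times on average. Hence $\mathbb Ef(B)=F/D$. By the Markov property,
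$$D\,\mathbb Ef(B)^2=2\sum_{e,e'}f(e)f(e')\mathcal G(e,e')-\|f\|^2.$$

**Step 2: the circulated blocks.** These partition $A$, so
$$\mathbb E\sum_{a\in M}f(B_a)^2=2\sum_{e,e'}f(e)f(e')\Pr(e\preceq e')-\|f\|^2 .$$
By Lemma 1(b), this equals $D\,\mathbb Ef(B)^2-2\sum_\gamma w(\gamma)f(\gamma)^2$.

**Step 3: sampling the blocks.** Given $\sigma$, we sample $j$ of the numbers $f(B_a)$ without replacement, and their total is $F$. So $\hat F_j$ has conditional mean $F$ and conditional variance
$$\frac{D^2}{j}\cdot\frac{D-j}{D-1}\left(\frac1D\sum_af(B_a)^2-\frac{F^2}{D^2}\right).$$
Taking expectations and using Step 2 gives the formula. The choice $f\equiv1$ gives the expected number of steps. ∎

### 3.3 Algorithm FCRW

```
for i = 1, ..., j:
    choose a new arc a_i uniformly from M; set v = head of a_i
    repeat:
        if v has no reserved arc:
            run SRW from v until it traverses a marked arc
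                or reaches a node that has a reserved arc
            erase the loops made of unmarked arcs; reserve the rest
        take a uniform unused, unreserved arc out of v,
            or the reserved arc if there is none
        record the arc as used; move v to its head
    until the arc taken is marked
```

The inner step is Wilson's algorithm [20], whose output does not depend on the order in which nodes are processed. Thus FCRW needs only neighborhood queries and knowledge of $M$. We return to its cost in Section 5.

## 4 ECRW: Euler Circuit Random Walk

### 4.1 Basic Idea

Theorem 1 stops the walk at the end of a block. To stop after a prescribed number of steps, mark a single uniform arc $e_0$. FCRW then follows a uniform Euler circuit $\sigma$ that is independent of $e_0$. We call the sequence $e_t=\sigma^t(e_0)$ ECRW and put $X_t=e_t^+$. It is stationary, and $X_t\sim\pi$ for every $t$.

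Marking further arcs cuts the circuit into short blocks. Their law is the uniform law on $\Omega(M)$ conditioned on having a single cycle. This event can be exponentially rare in $|M|$, so we need an exponential bound in place of a variance.

Call $y:A\to\mathbb R$ *centered* if it sums to zero over the arcs leaving each node.

**Lemma 2.** *There is a universal constant $C_0$ with the following property. For every nonempty $M$, centered $y$, weights $\psi:M\to[0,1]$ and real $\theta$, a uniform $\sigma\in\Omega(M)$ satisfies*
$$\mathbb E\exp\Big(\theta\sum_{a\in M}\psi(a)\,y(B_a)\Big)\le\exp\big(C_0R\,\theta^2\|y\|^2\big).$$

*Proof.* By scaling, take $\theta=1$. By convexity, take $\psi$ to be the indicator of a set $J\subseteq M$.

**Step 1: rotating the orders.** For a family $o$ of exit orders, put
$$\Psi(o)=\sum_v\frac1{k_v}\sum_{i=1}^{k_v}i\,y(o_{v,i}).$$
Since $y$ is centered, moving the first arc $e$ of one order to the end increases $\Psi$ by $y(e)$.

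Let $o$ be the exit orders when the blocks indexed by $J$ are listed first. Let $o'$ be the exit orders when they are listed last, keeping the order within both groups. Then
$$\sum_{a\in J}y(B_a)=\Psi(o')-\Psi(o).$$
By (F1), $o$ and $o'$ have the same law. Cauchy–Schwarz therefore bounds the desired expectation by $(\mathbb Ee^{2\Psi}\,\mathbb Ee^{-2\Psi})^{1/2}$.

Given the forest $\rho$, generate the orders by sorting independent uniform variables $U_e\in[0,1]$ on the unreserved arcs. The variable of rank $i$ at $v$ has mean $i/k_v$, so
$$2\Psi(o)-\sum_vy(\rho_v)=\mathbb E\Big[\sum_{e\text{ unreserved}}(2U_e-1)y(e)\ \Big|\ o\Big].$$
Jensen's inequality and $(\sinh s)/s\le e^{s^2/6}$ give
$$\mathbb Ee^{\pm2\Psi}\le e^{\|y\|^2/6}\,\Phi(\pm y),\qquad\Phi(y)=\mathbb E\exp\sum_vy(\rho_v).$$
It remains to show that $\log\Phi(y)+\log\Phi(-y)\le CR\|y\|^2$.

**Step 2: a determinant.** The nodes having an outgoing arc with $|y|>1$ change the exponent by at most $\|y\|^2$. We may therefore set $y=0$ at those nodes and assume $|y|\le1$.

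Let $\eta_v$ be the mean of $e^y$ over the arcs leaving $v$. Then $\eta_v\ge1$ and $\prod_v\eta_v\le e^{\|y\|^2}$. The function $z(e)=e^{y(e)}/\eta_{e^-}-1$ is centered, with $z\le e^y-1$ and $\|z\|^2\le3\|y\|^2$.

Let $L$ be the matrix of (F2) with unit weights. Let $Z(e^-,e^+)=z(e)$ for unmarked $e$, with all other entries zero. By (F2),
$$\mathbb E\prod_v\big(1+sz(\rho_v)\big)=\det(I-sL^{-1}Z).$$
Differentiating at $s=0$ gives $-\operatorname{tr}(L^{-1}Z)=\mathbb E\sum_vz(\rho_v)$.

Every real matrix $N$ satisfies
$$\det(I-N)^2=\det\big((I-N)^\top(I-N)\big)\le\exp\big(-2\operatorname{tr}N+\|N\|_{\rm HS}^2\big),$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Hence, for any $N$ similar to $L^{-1}Z$,
$$\log\Phi(y)\le\|y\|^2+\mathbb E\sum_v\big(e^{y(\rho_v)}-1\big)+\tfrac12\|N\|_{\rm HS}^2.\tag{2}$$

**Step 3: resistance.** The matrix $H=(L+L^\top)/2$ has quadratic form
$$\langle\phi,H\phi\rangle=\tfrac12\sum_{e\notin M}\big(\phi(e^+)-\phi(e^-)\big)^2+\tfrac12\sum_{e\in M}\big(\phi(e^+)^2+\phi(e^-)^2\big).$$
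This is at least half the Dirichlet energy $\mathcal E(\phi)=\sum_{uv\in E}(\phi(u)-\phi(v))^2$. It is also at least $\phi(u)^2/2$ when $u$ is the tail of a marked arc. Thus
$$\phi(v)^2\le2\phi(u)^2+2R\,\mathcal E(\phi)\le8R\langle\phi,H\phi\rangle,$$
which shows that $H$ is positive definite and $H^{-1}(v,v)\le8R$.

Define $\nabla\phi(e)=\mathbf 1[e\notin M]\phi(e^+)-\phi(e^-)$. Then $\nabla^\top\nabla\le2H$ as quadratic forms. Since $z$ is centered, $Z\phi(v)=\sum_{e^-=v}z(e)\nabla\phi(e)$. Therefore $ZH^{-1}Z^\top$ is bounded by the diagonal matrix with entries $2\sum_{e^-=v}z(e)^2$.

Take $N=H^{1/2}L^{-1}ZH^{-1/2}$. The matrix $H^{1/2}L^{-1}H^{1/2}$ is the inverse of $I$ plus a skew-symmetric matrix, so its norm is at most 1. Hence
$$\|N\|_{\rm HS}^2\le\operatorname{tr}(H^{-1}ZH^{-1}Z^\top)\le16R\|z\|^2\le48R\|y\|^2.$$
Add (2) for $y$ and for $-y$, and use $e^y+e^{-y}-2\le2y^2$. ∎

### 4.2 Theoretical Analysis: Fixed Sample Sizes

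Let $\mu$ be the mean of $f$ over $A$, and let $S_n=\sum_{t=1}^n(f(e_t)-\mu)$. The error of the sample mean is $S_n/n$. Let $s_n$ be the largest standard deviation of $S_0,\dots,S_n$ under stationary SRW.

**Theorem 2.** *There is a universal constant $C$ such that, for every $G$, every attribute $f$, every $1\le n\le m$ and every $\delta\in(0,1)$, ECRW satisfies*
$$|S_n|\le C\sqrt{\frac{R\log(2R/\delta)}{\delta}}\;s_{\min(n,\,m-n)}$$
*with probability at least $1-\delta$. Moreover, $\mathbb E|S_n|\le C\sqrt{R\log2R}\;s_{\min(n,\,m-n)}$.*

*Proof.* Assume $\mu=0$. Since $S_m=0$, stationarity lets us assume $1\le n\le m/2$.

**Step 1: reduction to a centered function.** Following Wu and Woodroofe [21], put
$$g=\frac1n\sum_{j=1}^n\sum_{i<j}Q^if,\qquad h=\frac1n\sum_{j=1}^nQ^jf.$$
Then $f=g-Qg+h$. The functions $g$ and $nh$ are averages of conditional expectations of SRW sums. Both therefore have $L^2$ norm at most $s_n$ under the uniform law on $A$.

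Let $y(e)$ be $g(e)$ minus the mean of $g$ over the arcs leaving $e^-$, and put $Y_j=\sum_{t=1}^jy(e_t)$. Along any path,
$$S_n=Y_n+Qg(e_0)-Qg(e_n)+\sum_{t=1}^nh(e_t).$$
So $S_n-Y_n$ has $L^2$ norm at most $3s_n$ under both walks. Under SRW, $Y_j$ is a martingale, which gives $n\|y\|^2/m\le16s_n^2$.

By Chebyshev's inequality and a rescaling of $\delta$, it suffices to prove that ECRW satisfies $\Pr(|Y_n|>2b)\le128\delta$, where
$$b^2=\frac{20\,C_0R\log(2R/\delta)}{\delta}\cdot\frac{n\|y\|^2}{m}.$$
We may assume $y\ne0$.

**Step 2: from windows to blocks.** Put $q_j=\Pr(|Y_j|>b)$. If $|Y_n|>2b$ and $n\le u<2n$, then $|Y_u|>b$ or $|Y_u-Y_n|>b$. Summing over $u$ and using stationarity gives
$$n\Pr(|Y_n|>2b)\le\sum_{j=1}^{2n-1}q_j.$$
Mark the arcs independently with probability $p=1/(4n)$, independently of the circuit. Let $N_+$ and $N_-$ count the blocks with $y(B_a)>b$ and $y(B_a)<-b$. Then
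$$\mathbb E(N_++N_-)\ge m\sum_{j=1}^{2n-1}q_j\,p^2(1-p)^{j-1}\ge\frac m{32n}\Pr(|Y_n|>2b).\tag{3}$$

**Step 3: few blocks are large.** Suppose that $N_+\ge j$, where $j\ge\delta m/n$. Choose $j$ such blocks. Let $J$ be their indices and $J'$ their final arcs. These blocks are unchanged if we keep only the marks in $J\cup J'$, and their total exceeds $jb$.

For fixed $J$ and $J'$, inequality (1), Lemma 2 and Chernoff's bound show that this total exceeds $jb$ with probability at most
$$(2R)^{2j}\exp\Big(-\frac{j^2b^2}{4C_0R\|y\|^2}\Big)\le(2R)^{2j}\Big(\frac\delta{2R}\Big)^{5j}.$$
The expected number of pairs $(J,J')$ consisting of marked arcs is at most
$$\sum_{i\le2j}\frac{(3mp)^i}{i!}\le\delta^{-2j}e^{3\delta mp}\le(e/\delta^2)^j.$$
Multiplying the two bounds gives $\Pr(N_+\ge j)\le(\delta/2)^j$. Therefore $\mathbb EN_+\le\delta m/n+\delta\le2\delta m/n$, and the same holds for $N_-$. Now (3) gives the required bound.

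The bound on $\mathbb E|S_n|$ follows by integrating over $\delta$. ∎

### 4.3 Theoretical Analysis: Burn-In

We next ask whether ECRW forgets its starting region sooner than SRW does. Consider a sequence of graphs satisfying
$$\lim_{r\to\infty}\ \limsup\ \frac1m\sum_{i:\ 0<\lambda_i<1}\frac{\lambda_i^r}{1-\lambda_i}=0,\tag{T}$$
where the upper limit is along the sequence. The condition allows slow mixing. It asks that the relaxation times of the slowest modes have total $o(m)$.

**Theorem 3.** *Let the graphs have bounded degrees and bounded $R$, and satisfy (T). For each graph choose $f:V\to[0,1]$, $W\subseteq V$ and $n$, such that $n\to\infty$, $n/m\to0$ and $\pi(W)$ is bounded away from zero. Let $\hat\mu=\frac1n\sum_{t<n}f(X_t)$. Then, for every continuous $\chi$ on $[0,1]$, the two stationary walks satisfy*
$$\mathbb E_{\rm ECRW}[\chi(\hat\mu)\mid X_0\in W]-\mathbb E_{\rm SRW}[\chi(\hat\mu)\mid X_0\in W]\to0.$$

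In Theorem 2, rejoining the circuit cost a constant factor per mark. To get an exact limit we must recover that factor. It comes from short cycles, which can be split off a circuit almost without affecting a long-run average.

For a cycle $\gamma$ of distinct arcs, let $u(\gamma)$ be the number of Euler circuits of the remaining arcs, divided by $\mathrm{ec}(G)$. Put
$$u_K(e)=\sum_{\gamma\ni e,\ |\gamma|\le K}u(\gamma).$$

**Lemma 3.** *If degrees and $R$ are bounded and $m\to\infty$, then for each fixed $r$,*
$$\lim_{K\to\infty}\ \limsup\ \frac1m\sum_v\Big(\sum_{t=1}^rP^t(v,v)-\sum_{e^-=v}u_K(e)\Big)_+=0.$$

*Proof.* **Step 1: small trees give short cycles.** Let $\Delta$ bound the degrees. For a subtree $T$, put $\nu(T)=\tau(G-T)/\tau(G)$, where $G-T$ is obtained by deleting the nodes of $T$. We claim that for large $m$,
$$u_K(e)\ge\sum_{T\ni e^-,e^+,\ |V(T)|\le K/\Delta}\nu(T).\tag{4}$$

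Choose an arc $a$ at distance more than $K$ from $e$. Mark $a$ and $e$, and list $B_e$ last. Given $T$ and a spanning tree of $G-T$, orient the first toward $e^-$ and the second toward $a^-$. Adding $e$ and $a$ gives an $\{a,e\}$-forest. By (F1), it corresponds to $\prod_v(k_v-1)!$ transition systems.

From any node that the last block leaves, successive last exits lead to the final arc of that block. The block $B_e$ starts at $e^+\in T$. It therefore ends with $e$, and all its tails lie in $T$. So it is a cycle with at most $K$ arcs, and $B_a$ is an Euler circuit of the remaining arcs. Dividing the count by $\mathrm{ec}(G)$ proves (4).

**Step 2: the local limit.** The quantity in the lemma decreases in $K$, so it suffices to treat subsequences with a local limit $(G_\infty,o)$. This limit is transient, because the resistance from a node to the outside of any ball is at most $R$.

Fix an edge leaving $T$. Then $\nu(T)$ is the probability that this edge and the edges of $T$ are exactly the edges of a uniform spanning tree that touch $T$. This is a local event.

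On a fixed ball, the uniform spanning tree stochastically dominates the uniform spanning tree of any larger ball with wired boundary [18]. By (F3), both have asymptotic average degree 2 as the larger radius grows. Their total variation distance on the fixed ball thus tends to zero on average over its center. So we may replace $\nu(T)$ by its value for the wired forest of $G_\infty$.

Let $\Gamma(x,o)=\sum_{t\ge0}P^t(x,o)/k_o$ in $G_\infty$. Apply (F2) in wired balls and let their radius grow. The limiting value of $\nu(T)$ is $\Gamma(o,o)$ times the probability that $T$ is the tree of $o$, when $o$ is an additional root.

That tree is finite by (F3). By Wilson's algorithm it contains $x$ with probability $\Gamma(x,o)/\Gamma(o,o)$. Hence, for $e=(o,x)$, the limiting right side of (4) increases to $\Gamma(x,o)$ as $K\to\infty$. Since $\sum_{x\sim o}\Gamma(x,o)=\sum_{t\ge1}P^t(o,o)$, dominated convergence finishes the proof. ∎

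*Proof of Theorem 3.* **Step 1: a weighted sum of blocks.** Fix $\alpha>0$ and $\beta\ge0$. Put
$$p_v=\frac{\alpha+\beta f(v)}n,\qquad p_*=\frac{\alpha+\beta}n,\qquad x_v=1-p_v,\qquad\zeta_t=\prod_{s<t}x_{X_s}.$$
Let $g(v)$ be the expectation of $\frac1n\sum_{t\ge0}\zeta_t$ for SRW started at $v$. Then $0\le g\le1/\alpha$ and $g=1/n+xPg$.

The function $y(e)=x_{e^-}\big(g(e^+)-Pg(e^-)\big)$ is centered. Since $g-Pg\le1/n$,
$$\|y\|^2\le2\sum_vk_v\,g(v)\big(g(v)-Pg(v)\big)\le\frac{2m}{\alpha n}.\tag{5}$$
Along any path, telescoping gives
$$\sum_{t<m}\zeta_t\,y(e_{t+1})=\frac1n\sum_{t<m}\zeta_t-g(X_0)+\zeta_m\,g(X_m).$$

Take a uniform Euler circuit and mark each arc $e$ independently with probability $p_{e^-}$. Set
$$Y=\sum_{a\in M}\psi(a)\,y(B_a),\qquad\psi(a)=\frac{\alpha\,\mathbf 1_W(a^+)}{n\,p_{a^-}}\in[0,1].$$
Given the circuit and $e_0\in M$, the arc $e_{t+1}$ lies in $B_{e_0}$ with probability $\zeta_t$, for $t<m$. Since $\zeta_m\le e^{-\alpha m/n}\to0$, we obtain
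$$\frac{n}{\alpha m}\,\mathbb EY=\mathbb E_{\rm ECRW}\Big[\mathbf 1_W(X_0)\Big(\frac1n\sum_{t\ge0}\zeta_t-g(X_0)\Big)\Big]+o(1).\tag{6}$$
In particular $\mathbb EY=O(m/n)$. We will show that $\mathbb EY=o(m/n)$.

**Step 2: splitting off short cycles.** Fix $\theta>0$ and $K$. Lemmas 2 and 1(a) give
$$\sum_{M\ne\emptyset}\Pr(M)\sum_{\sigma\in\Omega(M)}e^{\theta Y(\sigma,M)}\le e^{C_0R\theta^2\|y\|^2}\,|\Omega|\det(I-\Lambda_xP).\tag{7}$$
Here the determinant on arcs equals the one on nodes, by the identity $\det(I-UU')=\det(I-U'U)$.

Let $\sigma$ be an Euler circuit and let $M\ne\emptyset$. A *detour* is a pair $(\ell,e)$, where $\ell$ is a closed run of at most $K$ consecutive unmarked arcs of $\sigma$, and $e\in\ell$.

Take any family of detours with disjoint node sets. Bypass each $\ell$, close it into a separate cycle, and mark its arc $e$. The resulting pair $(\sigma',M')$ occurs in (7). Writing $|y|(\ell)$ for the sum of $|y|$ along $\ell$, we have
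$$\Pr(M')\ge\Pr(M)\prod_{(\ell,e)}p_{e^-},\qquad Y(\sigma',M')\ge Y(\sigma,M)-\sum_{(\ell,e)}|y|(\ell).$$

We now count the preimages of $(\sigma',M')$. The arc preceding each detour stays in the main cycle. That cycle thus has at least $m/(K+1)>K$ arcs and can be recognized. Suppose a short cycle $\gamma$ passes $j_v$ times through each node $v$. It can be spliced back in
$$c(\gamma)=\sum_vj_v(k_v-j_v)\ge1$$
ways. So there are at most $\prod_\gamma c(\gamma)$ preimages.

Give a detour the weight $\xi(\ell,e)=p_{e^-}e^{-\theta|y|(\ell)}/c(\ell)$. Let $\Xi$ be the sum, over all node-disjoint families, of the product of their weights. We have shown that the left side of (7) is at least
$$\mathrm{ec}(G)\ \mathbb E\big[\mathbf 1_{M\ne\emptyset}\,e^{\theta Y}\,\Xi\big].\tag{8}$$

**Step 3: the gain from detours.** Each weight is at most $p_*$, and each detour meets at most $d$ others, where $d$ depends only on $K$ and the degree bound. Adding detours one at a time multiplies $\Xi$ by at least $1+\xi/(1+p_*)^d$ each time. Hence $\log\Xi\ge(1-o(1))\sum\xi$.

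By the splicing count, the expected number of runs of $\sigma$ that close to a given cycle $\gamma$ is $c(\gamma)u(\gamma)$. In particular $u_K(e)\le K^2$. Each short run is unmarked with probability $1-o(1)$.

By (5), $\sum_e|y(e)|=O(m/\sqrt n)$. So the factors $e^{-\theta|y|(\ell)}$ change $\mathbb E\sum\xi$ by only $O(m/n^{3/2})$. Therefore
$$\mathbb E\sum\xi=\sum_ep_{e^-}u_K(e)+o(m/n).$$

Apply Jensen's inequality to (8), conditionally on $M\ne\emptyset$. This event has probability tending to 1, and $\sum\xi=O(m/n)$ always, so the conditioning costs $o(m/n)$. With (7) we get
$$\theta\,\mathbb EY\le C_0R\theta^2\|y\|^2+\log\frac{|\Omega|\det(I-\Lambda_xP)}{\mathrm{ec}(G)}-\sum_ep_{e^-}u_K(e)+o(m/n).\tag{9}$$

**Step 4: the determinant.** By (F1) and (F2), the logarithm in (9) equals
$$\log m+\sum_{t\ge1}\frac{\operatorname{tr}P^t-\operatorname{tr}(\Lambda_xP)^t-1}{t}.$$
Fix an even $r$ and put $z=1-p_*$. For $t\le r$ we use
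$$\operatorname{tr}P^t-\operatorname{tr}(\Lambda_xP)^t\le t\sum_vp_vP^t(v,v).$$
For $t>r$, the numerator is at most $(1-z^t)(\operatorname{tr}P^t-1)-z^t$. Each eigenvalue $\lambda\ne1$ then contributes
$$\sum_{t>r}\frac{(1-z^t)\lambda^t}{t}=\int_z^1\frac{s^r\lambda^{r+1}}{1-s\lambda}\,ds.$$
This is nonpositive for $\lambda\le0$, and at most $p_*\lambda^r/(1-\lambda)$ otherwise. The remaining terms, $-1/t$ for $t\le r$ and $-z^t/t$ for $t>r$, sum to at most $\log p_*$. So the logarithm in (9) is at most
$$\sum_vp_v\sum_{t=1}^rP^t(v,v)+p_*\sum_{0<\lambda_i<1}\frac{\lambda_i^r}{1-\lambda_i}+\log(mp_*).$$

The last term is $o(m/n)$. Substitute this bound and (5) into (9), and take the limit along the graphs. Then let $K\to\infty$ using Lemma 3, and let $r\to\infty$ using (T). This gives
$$\limsup\frac nm\,\mathbb EY\le\frac{2C_0R\,\theta}{\alpha},$$
where $R$ denotes a uniform bound along the sequence. Let $\theta\to0$, and repeat the argument with $-y$. We conclude that $\mathbb EY=o(m/n)$.

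**Step 5: inversion.** Let $d_\beta(s)$ be the difference between the ECRW and SRW expectations of
$$\mathbf 1_W(X_0)\exp\Big(-\frac\beta n\sum_{t<sn}f(X_t)\Big).$$
By (6) and Step 4, $\int_0^\infty e^{-\alpha s}d_\beta(s)\,ds\to0$ for every $\alpha>0$.

The functions $d_\beta$ are bounded and are within $O(1/n)$ of $2\beta$-Lipschitz functions. By Arzelà–Ascoli and uniqueness of Laplace transforms, $d_\beta(1)\to0$. Finally, the functions $s\mapsto e^{-\beta s}$ span a dense subspace of $C[0,1]$. Dividing by $\pi(W)$ proves the theorem. ∎

## 5 Discussions

**Is the resistance factor necessary?** Take a path with $R$ edges, where $R$ is even. Let $f$ be $+1$ on rightward arcs and $-1$ on leftward arcs. Then $S_n=X_n-X_0$. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$, spectral expansion gives $s_n\le\sqrt n$.

The only Euler circuit runs to the right end and back. At $n=R/2$ it has $|S_n|=n$ with probability at least $1/2$. So the expectation bound of Theorem 2 is sharp up to $\sqrt{\log 2R}$. We do not know whether attributes of nodes require any dependence on $R$.

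**Does history help across a bottleneck?** Join two bounded-degree expanders of equal size by a matching of $b$ edges, where $b\to\infty$ and $b/m\to0$. Resistances are bounded, one eigenvalue has gap of order $b/m$, and the other nontrivial gaps are bounded below. So (T) holds.

Start in one community and estimate its share from $n\asymp m/b$ steps. The error of SRW is then of constant order. By Theorem 3, ECRW has the same bias and mean squared error up to $o(1)$, although it never repeats an arc. The theorem does not compare the rates of errors that both tend to zero.

**What does the forest cost?** With $L$ as in Lemma 2, Wilson's algorithm uses at most $\sum_vk_vL^{-1}(v,v)\le8Rm$ extra steps in expectation [20]. For a short run, the extra steps can far outnumber the sampling steps. We therefore claim no saving in unique queries. Our theorems also do not apply to the original CNRW, as the example of Section 1.2 shows for unbiasedness.

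## 6 Related Work

**History-aware sampling.** Circulation and its analysis through path blocks come from Zhou, Zhang and Das [22], who built on Neal's stratification argument [19] and on non-backtracking walks [16]. Self-repellent walks reduce the asymptotic variance [10, 14], and Ding and Anantharam [9] obtain error of order nearly $1/n$ on a fixed chain. Theorems 1 and 2 instead compare with SRW before any arc has been repeated. Chierichetti and Haddadan [8] give worst-case lower bounds on query cost.

**Euler circuits and rotor walks.** Aldous and Yu [2] ask how uniform Euler circuits of bidirected graphs behave, and Anari [3] studies how fast they can be generated. The closest predecessor of Theorem 1 is Chan's result [6] that a rotor walk started from a uniform spanning forest has the same expected visit counts as SRW. To our knowledge, the second-moment identity and Theorems 2 and 3 are new.

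Several ingredients are borrowed. The function $\Psi$ is a form of the rotor potential of Holroyd and Propp [13]. Confining a returning trail to one tree of a forest follows Chan [7]. Averaging minors of random permutation matrices is familiar from work on expected characteristic polynomials [11].

## 7 Conclusions

Reserving a spanning forest gives a random walk the finite-population correction of survey sampling: block estimates are unbiased and have no larger variance than under SRW, on every connected graph. At fixed sample sizes, a stationary version matches the accuracy of SRW up to a resistance factor. Under the hypotheses of Theorem 3, the same mechanism leaves the burn-in error unchanged to leading order.

## References

[1] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.* 12, 2007.

[2] D. Aldous and J. Yu. Random Eulerian circuits. *Open Problems in Mathematics* 2, 2014.

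[3] N. Anari. Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time. arXiv:2605.29566, 2026.

[4] K. Avrachenkov, B. Ribeiro and J. K. Sreedharan. Inference in OSNs via lightweight partial crawls. *SIGMETRICS*, 2016.

[5] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin* 28, 1951.

[6] S. H. Chan. Rotor walks on transient graphs and the wired spanning forest. *SIAM J. Discrete Math.* 33, 2019.

[7] S. H. Chan. Infinite-step stationarity of rotor walk and the wired spanning forest. arXiv:1909.13195.

[8] F. Chierichetti and S. Haddadan. On the complexity of sampling nodes uniformly from a graph. arXiv:1710.08815.

[9] Q. Ding and V. Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532, 2026.

[10] V. Doshi, J. Hu and D. Y. Eun. Self-repellent random walks on general graphs. *ICML*, 2023.

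[11] C. Hall, D. Puder and W. Sawin. Ramanujan coverings of graphs. *Adv. Math.* 323, 2018.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[13] A. E. Holroyd and J. Propp. Rotor walks and Markov chains. *Contemp. Math.* 520, 2010.

[14] J. Hu, Y.-T. Ma and D. Y. Eun. Beyond self-repellent kernels: history-driven target towards efficient nonlinear MCMC on general graphs. *ICML*, 2025.

[15] D. Kandel, Y. Matias, R. Unger and P. Winkler. Shuffling biological sequences. *Discrete Appl. Math.* 71, 1996.

[16] C.-H. Lee, X. Xu and D. Y. Eun. Beyond random walk and Metropolis–Hastings samplers. *SIGMETRICS*, 2012.

[17] R. Lyons, B. Morris and O. Schramm. Ends in uniform spanning forests. *Electron. J. Probab.* 13, 2008.

[18] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

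[19] R. M. Neal. Improving asymptotic variance of MCMC estimators: non-reversible chains are better. Technical report, University of Toronto, 2004.

[20] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[21] W. B. Wu and M. Woodroofe. Martingale approximations for sums of stationary processes. *Ann. Probab.* 32, 2004.

[22] Z. Zhou, N. Zhang and G. Das. Leveraging history for faster sampling of online social networks. *PVLDB* 8, 2015.
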